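# The Price of a Primary: Exact Limits on Equilibrium Vote Share in Minimax Conjoint Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Jerzak, Chandra and Hazra (2026) learn candidate-selection policies from conjoint data by solving a zero-sum game in which each party's candidate must first survive a primary. Without primaries, that game always ends in a tie. We ask how far primaries can move its value when preferences, attributes and rival candidates are arbitrary. For a party whose primary voters form a share $\rho\ge1/3$ of the electorate, we determine the worst case exactly. With two equal parties and closed primaries, the equilibrium vote share lies between 33.6% and 66.4%, and both limits are sharp. Even a primary in which everyone votes can cost 7.8 points. We also obtain exact limits, for every $\rho$, under majority-rule primaries and under outcome models that allow intransitive voters. When challengers may enter freely, the best guarantee of any neutral primary rule is $\rho/6$. Stable 2-lotteries attain it, maximal lotteries give $\rho/8$, and plurality gives nothing.

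## 1 Introduction

Conjoint experiments measure how voters choose between candidates described by many attributes (Hainmueller et al., 2014). Jerzak, Chandra and Hazra (2026), henceforth JCH, use these choice probabilities as the payoffs of a game. Each party draws an entrant from a policy of its choosing. The entrant faces a rival from a fixed field in the party's primary, and the two winners meet in the general election. A main empirical finding of JCH is that the resulting vote share resembles those of past U.S. elections.

This finding raises a prior question: *which vote shares can the game produce at all?* Without primaries, the value is $1/2$ whatever the voters think, because either party can copy the other. Every departure from $1/2$ is therefore caused by the primaries. It is not obvious that the departure is limited, since primary voters may reject exactly the candidates their party needs.

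The limit comes from the fact that primary voters also vote in the general election. Those who reject a copy of the opposing nominee will later support their own nominee against the original. We compute the exact outcome of this tradeoff, with no spatial model and no restriction on attribute interactions.

**The paper makes four contributions:**
(1) An explicit formula for the lowest vote share that a party can be held to in the JCH game, for $\rho\ge1/3$.
(2) The exact range of equilibrium values under closed primaries when each party has at least a third of the voters.
(3) Exact counterparts for majority-rule primaries and for intransitive outcome models.
(4) An optimal primary rule for crowded fields.

## 2 Background: Primaries as Obstacles to Imitation

**Forced Choice.** Let $\mathcal T$ be a finite set of profiles. An *electorate* is a function $\kappa:\mathcal T^2\to[0,1]$, where $\kappa(t,u)$ is the share of voters choosing $t$ over $u$, such that

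$$\kappa(t,u)+\kappa(u,t)=1,\tag{1}$$

$$\kappa(t,u)\ge\kappa(t,s)-\kappa(u,s).\tag{2}$$

Condition (2) is the triangle inequality of random utility theory (Block and Marschak, 1960).

Both conditions hold in the JCH model $\kappa(t,u)=\mathbb E_i\,F_\Delta\{m_i(t)-m_i(u)\}$, where $m_i$ is voter $i$'s utility and $F_\Delta$ is nondecreasing with $F_\Delta(z)+F_\Delta(-z)=1$. Indeed, the three utility differences around the cycle $t,u,s$ sum to zero, so the two largest have a nonnegative sum. Hence $\kappa(t,u)+\kappa(u,s)+\kappa(s,t)\ge1$, which is (2). Populations of strict rankings are limits of logit populations and also qualify.

**Direct Competition.** By (1), the game in which both parties pick their nominees directly is symmetric and has value $1/2$. Its optimal strategies are the maximal lotteries (Fishburn, 1984). Appendix B discusses earlier work on primaries.

> **Example 1.** There are two equal parties and two profiles, Moderate and Hardline. In each primary the rival is Hardline. Half of party $A$'s voters prefer Hardline, and everyone else prefers Moderate.
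>
> Party $B$ enters a Moderate, who is always nominated. Party $A$ does best by also entering a Moderate, who is nominated only half the time. Its vote share is $\frac12\cdot\frac12+\frac12\cdot\frac14=\frac38$.
>
> **Can a more hostile primary do more damage?** Not simply by being more hostile. If all of $A$'s voters preferred Hardline, they would all support that nominee in the general election, and the share would return to $1/2$.

## 3 Results: Bounding Vote Share under Institutional Constraints

We first define the share that a party can secure and compute its worst case. We then change the counting rule and the outcome model, and finally enlarge the field.

**Setup.** Let $\kappa$ be party $A$'s primary electorate, which carries weight $\rho\in(0,1]$ in the general election. Let $\kappa_0$ describe the remaining voters. General-election shares are

$$V=\rho\kappa+(1-\rho)\kappa_0 .$$

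The party's entrant $t$ meets a rival $s$ drawn from a *field* $\nu$, which JCH call the counter-distribution. As in JCH, $t$ is nominated with probability $\kappa(t,s)$. The party's expected share against an opposing nominee $u$ is

$$P(t,u)=\mathbb E_{s\sim\nu}\big[\kappa(t,s)V(t,u)+\kappa(s,t)V(s,u)\big].$$

We extend all such functions linearly to distributions. The party's *security level* is

$$S_A=\max_\pi\min_uP(\pi,u)=\min_\sigma\max_tP(t,\sigma),\tag{3}$$

where the equality is the minimax theorem. Let $W(\rho)$ be the infimum of $S_A$ over all profile sets, electorates and fields. The *price of a primary* is $1/2-W(\rho)$.

The JCH payoff is $Q_{\rm inst}(\pi^A,\pi^B)=P(\pi^A,\bar\pi^B)$, where $\bar\pi^B$ is the law of $B$'s nominee. Its value $Q^\ast$ over all mixed strategies satisfies

$$S_A\le Q^\ast\le1-S_B.\tag{4}$$

Primaries are *closed* when $B$'s primary electorate is $\kappa_0$.

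### 3.1 The Exact Worst Case

For $g\ge0$, put

$$h_g(z)=\tfrac12\Big(\sqrt{z^2+4g}-z\Big),\qquad\text{so that}\qquad h_g(z)\,\{h_g(z)+z\}=g .$$

Define

$$\Psi_\rho(g)=\rho(1+g)-\rho^2\Big(2g+\int_{2g-1}^{1/\rho-1}h_g(z)\,dz\Big),\qquad f(\rho)=\min_{0\le g\le 1/(2\rho)}\Psi_\rho(g).$$

The integral is elementary. For $g>0$, an antiderivative of $h_g$ is

$$-\tfrac12h_g^2-g\log h_g.\tag{5}$$

**Theorem 3.1 (Price of a primary).** *For $1/3\le\rho\le1$,*

$$W(\rho)=f(\rho).$$

*For $0<\rho<1/3$, we have $\rho-\frac23\rho^2\le W(\rho)\le f(\rho)\le\rho-\frac12\rho^2$.*

The proof is in §A.1–A.4. Numerically, $f(1/2)\approx0.3360$ and $f(1)\approx0.4222$.

The guarantee comes from imitating the opposing nominee distribution, with each profile reweighted according to its chance of surviving the primary. In the worst case, profiles form a ladder on which the more electable are less likely to be nominated. The main difficulty is to show that a diverse field, with different rivals blocking different entrants, is no worse than a single rival.

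**Corollary 3.2 (Range of equilibrium values).** *Under closed primaries with $1/3\le\rho\le2/3$,*

$$f(\rho)\le Q^\ast\le1-f(1-\rho).$$

*Every number strictly between these limits is the value of some game in which voters have strict rankings and both parties face the same field.*

The proof is in §A.4.

**Learned Policies.** JCH compute factored, regularized policies and assess them by their external exploitability $\epsilon_{\rm ext}$, the largest gain available from a unilateral deviation. Each party can always deviate to obtain its security level. Under the conditions of Corollary 3.2, every policy pair therefore satisfies

$$f(\rho)-\epsilon_{\rm ext}\le Q_{\rm inst}(\pi^A,\pi^B)\le1-f(1-\rho)+\epsilon_{\rm ext}.\tag{6}$$

### 3.2 Other Counting Rules & Outcome Models

The JCH rule nominates a candidate with probability equal to that candidate's primary vote share. An actual two-way primary nominates the majority winner, and this can be considerably more costly.

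**Proposition 3.3 (Majority primaries).** *Suppose the majority winner is nominated, with ties broken by a fair coin. For every $\rho\in(0,1]$, the infimum of $S_A$ is $\rho/2-\rho^2/8$.*

The neural outcome model in JCH enforces (1) but not (2). The next result measures what this relaxation permits.

**Proposition 3.4 (Intransitive voters).** *Keep the JCH rule, but require only (1) of $\kappa$ and $\kappa_0$. For every $\rho\in(0,1]$, the minimum of $S_A$ is $\rho/(1+2\rho)$.*

Both are proved in §A.5.

### 3.3 Crowded Fields

Now let the entrant face up to $k$ rivals. Voter $i$ ranks the candidates by $m_i$ plus continuous shocks that are i.i.d. across candidates. A *neutral rule* maps the distribution of primary voters' rankings to a lottery over the candidates, and commutes with relabeling them. In particular, it is not told which candidate is the party's entrant.

Under *free entry*, the distribution of the rivals may depend on the entrant's profile. Fixed fields are a special case. The security level is again (3), with $P(t,u)$ the expected share of the resulting nominee against $u$.

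A *stable 2-lottery* (Cheng et al., 2020; Charikar et al., 2025b) is a lottery $\Lambda$ such that, for each candidate $c$, a random voter strictly prefers $c$ to both of two independent draws from $\Lambda$ with probability at most $1/3$. One always exists (§A.6). Any way of selecting one becomes neutral if the candidates are first relabeled at random.

**Theorem 3.5 (Optimal rule for crowded primaries).** *Let $\rho\in(0,1]$.*

*(a) Under plurality, or when a random primary voter's favorite is nominated, there is an instance with a fixed field and $S_A\le\rho/k$.*

*(b) If the nominee is drawn from a stable 2-lottery, then $S_A\ge\rho/6$ for every $k$, even under free entry.*

*(c) Under free entry, no neutral rule guarantees more than $\rho/6+1/(2k+2)$.*

*(d) Under free entry, drawing the nominee from a maximal lottery guarantees exactly $\rho/8$.*

The proof is in §A.6. Thus $\rho/6$ is the best guarantee that holds for fields of every size. Maximal lotteries, although optimal in direct competition, are not the best way to run a primary.

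## 4 Numerical Values

Table 1 evaluates the formulas.

| Institution | $\rho=1/3$ | $\rho=1/2$ | $\rho=2/3$ | $\rho=1$ |
|---|---|---|---|---|
| No primary | 50.0 | 50.0 | 50.0 | 50.0 |
| JCH primary | 26.6 | 33.6 | 37.8 | 42.2 |
| JCH primary, intransitive voters | 20.0 | 25.0 | 28.6 | 33.3 |
| Majority primary | 15.3 | 21.9 | 27.8 | 37.5 |
| Unlimited free entry, best neutral rule | 5.6 | 8.3 | 11.1 | 16.7 |

*Table 1. Worst-case security level, in percent.*

**Reading Historical Comparisons.** With equal parties and closed primaries, the JCH equilibrium lies within about 16.4 points of a tie before any data are collected. Optimization against a fixed opponent has no such limit. Some movement toward 50% is therefore built into the adversarial model. The interval is still wider than the range of U.S. two-party presidential shares since 1976, so agreement with that range is not automatic.

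**Limitations.** For $\rho<1/3$, Theorem 3.1 leaves a gap of at most $\rho^2/6$. The optimality claim in Theorem 3.5 uses free entry, and a better guarantee may be possible for fixed fields. Factored and regularized policies are covered only through (6). Throughout, voting is sincere and primary voters turn out in the general election.

## Impact Statement

These results help separate what an estimated election game learns from data from what its structure imposes. They concern a party's worst-case vote share. They do not measure voter welfare and are not a sufficient basis for choosing a nomination procedure.

## A Theoretical Analysis

### A.1 A Weighted Imitation Inequality

**Setup.** Fix an opposing nominee distribution $\sigma$ and put $v=\max_tP(t,\sigma)$. By (3), it suffices to bound $v$ from below. Unless otherwise indicated, expectations are over independent $t,u\sim\sigma$.

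Regard $X_t=\kappa(t,s)$ as a random variable in $s\sim\nu$, and define

$$x_t=\mathbb E_sX_t,\qquad C_{tu}=\mathrm{Cov}_s(X_t,X_u),\qquad y=\mathbb E\,x_t,\qquad\beta=\rho(1-y),\qquad r_t=V(t,\sigma).$$

Let $x(a)$, $a\in[0,1]$, be the nonincreasing rearrangement of $x_t$ under $\sigma$. Since $V\ge\rho\kappa$, conditions (1) and (2) give, for every $s$,

$$V(s,\sigma)\ge\rho\,\mathbb E_u(1-X_u),\qquad V(t,u)\ge\rho(X_t-X_u).\tag{7}$$

If the party enters a profile maximizing $V(\cdot,\sigma)$, its nominee does at least as well as the rival would. Hence

$$v\ge\mathbb E_sV(s,\sigma)\ge\beta.\tag{8}$$

Call $w:[0,1]\to[0,\infty)$ *admissible* if, with $\mu(x)=xw(x)$,

$$\Big(\sqrt{w(x_1)}-\sqrt{w(x_2)}\Big)^2\min\{x_1,1-x_2\}\le\mu(x_1)-\mu(x_2)\quad\text{whenever }x_1\ge x_2.\tag{9}$$

In particular, $\mu$ is then nondecreasing.

**Lemma A.1 (Weighted imitation).** *For admissible $w$,*

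$$(v-\beta)\int_0^1w(x(a))\,da\ \ge\ \int_0^1\mu(x(a))\,\{a-\rho+\rho x(a)\}\,da .$$

*Proof.* By the first part of (7),

$$P(t,\sigma)\ge x_tr_t+\rho\,\mathbb E_s\mathbb E_u(1-X_t)(1-X_u)=\beta+x_t(r_t-\beta)+\rho\,\mathbb E_uC_{tu}.$$

Write $w_t=w(x_t)$ and $\mu_t=\mu(x_t)$. Multiplying by $w_t$, averaging and symmetrizing gives

$$(v-\beta)\,\mathbb Ew_t\ge\tfrac12\mathbb E\big[\mu_tV(t,u)+\mu_uV(u,t)+\rho(w_t+w_u)C_{tu}\big]-\beta\,\mathbb E\mu_t.\tag{10}$$

Consider a pair labeled so that $x_t\ge x_u$, and let

$$e=\max_s(X_t-X_u)-(x_t-x_u)\ge0 .$$

By the second part of (7),

$$\mu_tV(t,u)+\mu_uV(u,t)=\mu_u+(\mu_t-\mu_u)V(t,u)\ge\mu_u+\rho(\mu_t-\mu_u)(x_t-x_u+e).\tag{11}$$

The surplus $e$ will pay for any negative covariance. Multiply the inequality $X_t-X_u\le x_t-x_u+e$ by $X_t$, and separately by $1-X_u$. Averaging over $s$ gives

$$C_{tt}-C_{tu}\le x_te,\qquad C_{uu}-C_{tu}\le(1-x_u)e .$$

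Thus $C_{tu}\ge-e\min\{x_t,1-x_u\}$. By (9),

$$(w_t+w_u)C_{tu}=2\sqrt{w_tw_u}\,C_{tu}+(\sqrt{w_t}-\sqrt{w_u})^2C_{tu}\ge2\sqrt{w_tw_u}\,C_{tu}-(\mu_t-\mu_u)e .$$

When this is combined with (11), the terms in $e$ cancel. Moreover,

$$\mathbb E\sqrt{w_tw_u}\,C_{tu}=\mathrm{Var}_s\big(\mathbb E_t\sqrt{w_t}X_t\big)\ge0 .$$

The right side of (10) is therefore at least

$$\tfrac12\mathbb E\min\{\mu_t,\mu_u\}+\rho\big(\mathbb E\mu_tx_t-y\,\mathbb E\mu_t\big)-\rho(1-y)\,\mathbb E\mu_t .$$

The first term equals $\int_0^1a\,\mu(x(a))\,da$, because the maximum of two independent uniform variables has density $2a$. The other terms sum to $\rho\,\mathbb E\mu_t(x_t-1)$. ∎

### A.2 A Family of Admissible Weights

For $b>0$ and $x_0\in(0,1]$, define

$$\ell(x)=\frac b{\min\{x,x_0\}},\qquad w(x)=\frac1{x+\ell(x)}\quad(x>0),\qquad w(0)=0.\tag{12}$$

**Lemma A.2.** *The weight (12) is admissible whenever $b\ge1/16$.*

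*Proof.* Since $\ell$ is nonincreasing, $\mu=x/(x+\ell)$ is nondecreasing. Let $x_1\ge x_2$, and use subscripts for values at these points.

If $w_1\ge w_2$, the left side of (9) is at most $(w_1-w_2)x_1\le\mu_1-\mu_2$.

Suppose $w_2>w_1$, so that $x_2>0$. Since $\ell_1\le\ell_2$,

$$\mu_1-\mu_2=w_1w_2(x_1\ell_2-x_2\ell_1)\ge w_1w_2\ell_2(x_1-x_2),\qquad w_2-w_1\le w_1w_2(x_1-x_2).$$

Hence $\mu_1-\mu_2\ge\ell_2(w_2-w_1)\ge(b/x_2)(w_2-w_1)$. Also, $\mu_1\ge\mu_2$ implies $w_1/w_2\ge x_2$. Therefore

$$(\sqrt{w_2}-\sqrt{w_1})^2(1-x_2)\le(w_2-w_1)\frac{1-\sqrt{x_2}}{1+\sqrt{x_2}}(1-x_2)=(w_2-w_1)(1-\sqrt{x_2})^2 .$$

Finally, $x_2(1-\sqrt{x_2})^2\le1/16\le b$, which gives (9). ∎

### A.3 The Ladder Electorate

Take profiles $s,t_1,\dots,t_n$, and let the field be the point mass at $s$. Choose numbers $1\ge x_1\ge\dots\ge x_n\ge0$ whose first $N\ge0$ entries equal $1$. The *ladder order* prefers higher indices, except that each voter orders $t_1,\dots,t_N$ uniformly at random among themselves.

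- A voter outside $A$'s primary uses the ladder order and ranks $s$ last.
- A primary voter draws $U$ uniformly from $[0,1]$. She ranks the profiles with $x_j>U$ above $s$ and the rest below $s$, using the ladder order within each part.

Then $\kappa(t_j,s)=x_j$. For $j<l$ with $l>N$, we have $V(t_j,t_l)=\rho(x_j-x_l)$. For $j,l\le N$, we have $V(t_j,t_l)=1/2$. With $\sigma$ uniform on $t_1,\dots,t_n$, it follows that

$$V(s,\sigma)=\beta,\qquad V(t_j,\sigma)-\beta=q_j-\rho+\rho x_j,\tag{13}$$

where $q_j=N/(2n)$ for $j\le N$ and $q_j=(j-\frac12)/n$ otherwise.

**Lemma A.3.** *$W(\rho)\le f(\rho)$ for every $\rho\in(0,1]$.*

*Proof.* Fix $g\in[0,1/(2\rho)]$. Take $N=\lfloor2\rho gn\rfloor$, and let $x_j=h_g(j/(n\rho)-1)$ for $j>N$. These numbers are nonincreasing and at most $h_g(g-1)=1$.

By (13), $P(s,\sigma)=\beta$ and

$$P(t_j,\sigma)-\beta=x_j(q_j-\rho+\rho x_j)\le\rho g .$$

For $j\le N$, this inequality says $N/(2n)\le\rho g$. For $j>N$, it follows from $q_j\le j/n$ and $h_g(h_g+z)=g$.

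As $n\to\infty$, the mean $y$ tends to $\rho\big(2g+\int_{2g-1}^{1/\rho-1}h_g\big)$. Hence $S_A\le\beta+\rho g\to\Psi_\rho(g)$. ∎

**Remark.** The same limit is reached with logit voters and a uniform field. Scale up utilities that represent the rankings, and replace $s$ by many interchangeable copies. Treating the profiles as levels of one attribute makes every policy factored.

### A.4 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Lemma A.3 gives $W(\rho)\le f(\rho)\le\Psi_\rho(0)=\rho-\rho^2/2$. It remains to bound $v$ from below.

*Step 1 (plain imitation).* The weight $w\equiv1$ is admissible, so Lemma A.1 gives

$$v\ge\int_0^1\big[a\,x(a)+\rho\{1-x(a)\}^2\big]\,da .$$

The integrand is at least $a-a^2/(4\rho)$ for $a\le2\rho$, and at least $\rho$ otherwise. For $\rho\le1/2$, integration gives $v\ge\rho-\frac23\rho^2$. This proves the claim for $\rho<1/3$. From now on, $\rho\ge1/3$.

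*Step 2 (reduction to a pointwise bound).* Define $g$ by $v=\beta+\rho g$. By (8), $g\ge0$. If $g>1/(2\rho)$, then $v>1/2\ge f(\rho)$, so assume $g\le1/(2\rho)$.

For a weight (12) with $b\ge1/16$, put

$$L(x,z)=\mu(x)(z+x)-g\,w(x)-x .$$

Lemmas A.1 and A.2 give

$$\frac v\rho=1+g-y\ge1+g+\int_0^1L\big(x(a),\,a/\rho-1\big)\,da.\tag{14}$$

For $x>0$, we have $L=\{x(z-\ell)-g\}/(x+\ell)$. For $x\le x_0$, this gives

$$L(x,z)=\frac{zx^2-(b+g)x}{x^2+b}\ge-h_c(z),\qquad c=\frac{(b+g)^2}{4b}.\tag{15}$$

To check the inequality, write $h=h_c(z)$. The quadratic $(z+h)x^2-(b+g)x+bh$ has a positive leading coefficient and discriminant $(b+g)^2-4bc=0$.

*Step 3 (the case $g\ge1/16$).* Choose $b=g$, so that $c=g$. Let $z_0=2g-1$ and $x_0=h_g(z_0)\in(0,1]$.

For $x\ge x_0$, we have $\ell=g/x_0=x_0+z_0$, and hence $L(x,z_0)=-x_0$. Together with (15), this shows that $L(x,z_0)\ge-x_0$ for all $x$. Note also that

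$$L(x,z)=L(x,z_0)+\mu(x)(z-z_0).$$

Suppose $z\ge z_0$. For $x\ge x_0$, monotonicity of $\mu$ gives $L(x,z)\ge L(x_0,z)$. By (15), $L(x,z)\ge-h_g(z)$ for all $x$.

Suppose $z\le z_0$. Then $L(x,z)\ge-x_0+\mu(1)(z-z_0)=L(1,z)$. The function $L(1,\cdot)$ is affine, and its average over $[-1,z_0]$ is $L(1,g-1)=-1$.

The integral in (14) is therefore at least $-\rho\big(2g+\int_{z_0}^{1/\rho-1}h_g\big)$. Hence $v\ge\Psi_\rho(g)\ge f(\rho)$.

*Step 4 (the case $g<1/16$).* Choose $b=1/16$ and $x_0=1$. With $x(\cdot)$ held fixed, the right side of (14) is affine in $g$. It is therefore at least the smaller of its values at $g=0$ and $g=1/16$. At those two points, (15) applies with $c=1/64$ and $c=1/16$.

Writing $Z=1/\rho-1\in[0,2]$, we obtain $v\ge\rho-\rho^2\max\{K_1(Z),K_2(Z)\}$, where

$$K_1(Z)=\int_{-1}^Zh_{1/64},\qquad K_2(Z)=\int_{-1}^Zh_{1/16}-\frac{Z+1}{16}.$$

On the other hand, $\Psi_\rho(1/9)=\rho-\rho^2K(Z)$, where

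$$K(Z)=\frac29+\int_{-7/9}^Zh_{1/9}-\frac{Z+1}9 .$$

For $c<1/9$, the difference $h_{1/9}-h_c$ decreases on $[0,\infty)$. Thus $K-K_1$ and $K-K_2$ are concave on $[0,2]$, and it suffices to check their signs at the endpoints. By (5), to three decimals:

| | $K$ | $K_1$ | $K_2$ |
|---|---|---|---|
| $Z=0$ | 0.572 | 0.540 | 0.557 |
| $Z=2$ | 0.606 | 0.592 | 0.594 |

Both differences are positive, so $v\ge\Psi_\rho(1/9)\ge f(\rho)$. ∎

*Proof of Corollary 3.2.* The bounds follow from (4) and Theorem 3.1.

In the ladder electorate, give party $B$ the rival $s$ as well. Its voters rank $s$ last, so it can nominate any profile it wishes. Hence $Q^\ast=S_A$, which comes arbitrarily close to $f(\rho)$. Exchanging the parties gives values arbitrarily close to $1-f(1-\rho)$, on the same profile set and with the same field.

Finally, mix the two examples within each party's electorate. The value of a finite game is continuous in its payoffs, so every intermediate value occurs. ∎

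### A.5 Proofs of Propositions 3.3 and 3.4

For both lower bounds, the party draws its entrant from $\sigma$. We condition on the rival $s$, and write $x_t=\kappa(t,s)$ and $y=\mathbb Ex_t$.

*Proof of Proposition 3.3.* Let $\psi_t\in\{0,\frac12,1\}$ be the probability that $t$ is nominated, and let $p=\mathbb E\psi_t$. Since $\psi_t$ is nondecreasing in $x_t$, the calculation (11), with $\psi$ in place of $\mu$ and $e=0$, gives

$$\mathbb E\psi_tr_t\ge\tfrac12\mathbb E\min\{\psi_t,\psi_u\}+\rho(\mathbb E\psi_tx_t-py)\ge\tfrac12p^2+\rho(\mathbb E\psi_tx_t-py).$$

The rival contributes at least $(1-p)\rho(1-y)$. Since $x_t\le1/2$ whenever $\psi_t<1$, the total is at least

$$\tfrac12p^2+\rho\,\mathbb E(1-\psi_t)(1-x_t)\ge\tfrac12p^2+\tfrac12\rho(1-p)\ge\tfrac12\rho-\tfrac18\rho^2 .$$

For sharpness, use the ladder with $N=0$. Let $x_j=1-j/(n\rho)$ when this exceeds $1/2$, and let $x_j=1/2-1/n$ otherwise. By (13), every profile that can be nominated earns at most $\beta$ against $\sigma$. As $n\to\infty$,

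$$\beta\to\int_0^1\min\{a,\rho/2\}\,da=\rho/2-\rho^2/8 .\qquad∎$$

*Proof of Proposition 3.4.* By (1), $\mathbb Ex_tr_t\ge\mathbb Ex_tx_uV(t,u)=y^2/2$. The first part of (7) does not use (2). The party's share is therefore at least

$$y^2/2+\rho(1-y)^2\ge\rho/(1+2\rho).$$

For sharpness, take three profiles $s,t,u$, with rival $s$. Primary voters have the cycle $t\succ s\succ u\succ t$, and the others rank $u\succ t\succ s$. Only $t$ or $s$ can be nominated. Let $\sigma$ put mass $p=2\rho/(1+2\rho)$ on $t$ and the rest on $u$. Then $t$ earns $p/2$ and $s$ earns $\rho(1-p)$. Both equal $\rho/(1+2\rho)$. ∎

### A.6 Crowded Fields

**Existence of Stable 2-Lotteries.** We recall the standard argument. Let $J_c(\Lambda)$ be the probability that a random voter strictly prefers $c$ to both of two independent draws from $\Lambda$. It is continuous in $\Lambda$, and $\sum_c\Lambda(c)J_c(\Lambda)\le1/3$ by exchangeability of three draws. Kakutani's theorem gives a $\Lambda$ supported on the maximizers of $c\mapsto J_c(\Lambda)$. For this lottery, $\max_cJ_c(\Lambda)\le1/3$.

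*Proof of Theorem 3.5.*

*(a)* Take profiles $u,s_1,\dots,s_k$, with rivals $s_1,\dots,s_k$. Divide the primary voters into $k$ equal groups. Group $j$ ranks $s_j$ first and $u$ second. All other voters rank $u$ first. Neither rule ever nominates $u$, and $V(s_j,u)=\rho/k$.

*(b)* Fix $\sigma$ and draw the entrant $t$ from $\sigma$. Let $\Lambda$ be the lottery selected once the rivals have entered.

Independently draw a primary voter $i$, together with her shocks. Let $H_i$ be the distribution function of her realized utility for an independent opponent $u\sim\sigma$. Let $q$ be $H_i$ evaluated at her realized utility for $t$. Since $t\sim\sigma$ and $H_i$ is continuous, $q$ is uniform on $[0,1]$.

Let $\varphi$ be the $\Lambda$-mass of the candidates she ranks at or above $t$. Each of them beats $u$ in her ranking with conditional probability at least $q$. The party's share is therefore at least $\rho\,\mathbb E[q\varphi]$. Stability gives $\mathbb E(1-\varphi)^2\le1/3$, so

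$$\mathbb E[q\varphi]=\tfrac12-\mathbb E[q(1-\varphi)]\ge\tfrac12-\sqrt{\tfrac13\cdot\tfrac13}=\tfrac16 .$$

*(c)* Let $n=k+1$. Take $M$ groups of profiles $c_{j,0},\dots,c_{j,n-1}$, and call $c_{j,0}$ the head of group $j$. Whichever profile the party enters, the rest of its group enters as well. Let $\sigma$ be uniform on the heads.

A primary voter draws independent uniform variables $U_1,\dots,U_M$ and ranks the heads by them. With $R=\lfloor nU_j\rfloor$, she ranks group $j$ as

$$c_{j,R+1}\succ\dots\succ c_{j,n-1}\succ c_{j,0}\succ c_{j,1}\succ\dots\succ c_{j,R}.$$

She places the members that precede the head immediately above it, and those that follow it below all heads. Other voters rank the heads first, in random order.

Within a group, the primary ranking is a uniformly random cyclic shift. A neutral rule must therefore nominate uniformly from the group. Against the head of another group, the nominee's share among primary voters is

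$$\mathbb E\Big[U_j\,\frac{n-R}n\Big]=\sum_{R=0}^{n-1}\frac{(R+\frac12)(n-R)}{n^3}=\frac16+\frac1{4n}+\frac1{12n^2}.$$

Among the other voters it is $1/(2n)$. The opponent belongs to the nominee's group with probability $1/M$. Hence $S_A\le\rho/6+1/(2n)+1/M$, and we let $M\to\infty$.

*(d)* In the notation of (b), a maximal lottery has $\mathbb E\varphi\ge1/2$. Since $q\varphi\ge\varphi/2-(1/2-q)_+$, we get $\mathbb E[q\varphi]\ge1/4-1/8=1/8$.

For sharpness, modify (c) so that each group consists of a head and one other profile. Primary voters place that profile immediately above its head when $U_j<1/2+\eta$, and below all heads otherwise. It wins a strict majority, so the maximal lottery always nominates it. Its share against $\sigma$ is at most $\rho(1/2+\eta)^2/2+1/M$. Let $\eta\downarrow0$ and $M\to\infty$. ∎

## B Further Related Work

**Two-stage elections.** Coleman (1971) and Owen and Grofman (2006) study how primaries pull candidates apart in spatial models. Hall (2015) estimates the general-election cost of nominating an extremist. The closest worst-case analysis is that of Borodin et al. (2019), who bound the social cost of primary systems under metric preferences. Cleveland et al. (2026) study the complexity of strategic behavior in primaries. The quantity bounded here is instead the vote share of an optimizing party.

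**Stable lotteries.** These lotteries and their existence are due to Cheng et al. (2020) and Charikar et al. (2025a,b). Cai et al. (2026) develop them further for metric distortion. Measuring a candidate by its quantile in a lottery, as in §A.6, follows Charikar et al. (2025a). Theorem 3.5 adds their exact optimality as a nomination rule.

**Proof techniques.** The term $\frac12\mathbb E\min\{\mu_t,\mu_u\}$ in Lemma A.1 is a weighted form of Landau's (1953) inequality for tournament scores. Pooling the bottom of the ladder, and certifying this with an affine piece in Step 3, adapts an idea from optimal persuasion (Dworczak and Martini, 2019).

**What is new here.** The game, its bilinear structure and the exploitability diagnostic come from JCH. To our knowledge, no earlier work gives preference-free bounds on its value. The main new tool is Lemma A.1, which uses the triangle inequality to cancel the covariance created by a diverse field.
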